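# The Certifiability Threshold for Route Planning under Drifting Costs

Claude

*Autonomous unpublished manuscript*

*Random audits, matching lower bounds, and three prices of staleness*

## Abstract

A robot reads one edge of a graph per round, while every edge cost may drift at bounded speed. How fast must it sense to keep the optimal route cost certified within $\varepsilon$? The certifiability threshold of CERT [1] gives the gap $2Lq+\rho\Delta L(L-1)$ for a route of $L$ edges. Its upper bound assumes that the optimistic path never changes, and its lower bound concerns one particular certificate.

We prove bounds that apply to every adaptive, randomized planner. For steady costs and fixed confidence, we determine the necessary sensing rate within a constant factor on every directed graph and at every cost vector. No factor depends on the size of the graph or on its number of routes. For arbitrarily moving costs on acyclic graphs, we determine the sustainable gap within universal constants at very high confidence, and within powers of the logarithm of the number of routes at fixed confidence. With Gaussian noise the floor $2Lq$ disappears. On a single corridor, the drift term has exact order $L$, $L^{3/2}$ or $L^2$, depending on the regime.

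## 1 Introduction

A route certificate is an interval $[\mathrm{LB},\mathrm{UB}]$ that contains the current optimal cost. It has to be maintained even if nothing changes, because an unwatched edge could have changed. Attri [1] formulated this problem and proved a certifiability threshold, T2′, for the CERT planner. Let $\Delta$ be the round length, $\rho$ the drift bound and $q$ the noise margin of an edge interval. T2′ has two parts.

- If the optimistic path has $L$ edges and stays fixed, round-robin sensing sustains the gap $2Lq+\rho\Delta L(L-1)$.
- If every route contains at least $m$ drifting edges, CERT's intervals give a gap of at least $2mq+\rho\Delta m(m-1)$ under any sensing policy.

Two questions remain. First, the optimistic path does change, because optimism favours stale edges. The extension T7 of [1] accounts for this through a measured churn count, but does not say what gap a given graph permits. Second, the lower bound describes certificates that add per-edge margins around the latest readings. It does not say what other certificates can do.

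Both questions affect the order of the answer. On $k$ parallel corridors, the formula of T2′ misses a factor $k$. On a single corridor, where its two parts coincide, a randomized planner improves both terms, even when all costs move at full speed.

**Contributions.** (1) A necessary and sufficient sensing rate, up to constants, for steady costs on every directed graph (R1). (2) Thresholds for arbitrary motion, in terms of one family of flow functionals (R2). (3) For bounded reading errors, a version of T2′ that needs no stable path and is optimal up to constants on every acyclic graph (R3). The main new tool is Lemma A.5. It replaces a nonlinear information constraint over all routes by one test per edge, losing only a constant factor.

## 2 Problem Setting and Assumptions

Let $G=(V,E)$ be a finite directed graph with start $s$ and goal $g\ne s$. A *route* is a simple $s$–$g$ path. We delete edges that lie on no route. There are $N\ge1$ routes, and the longest has $L$ edges. For $z\in\mathbb R_{\ge0}^E$, put $z(P)=\sum_{e\in P}z_e$ and $\mathrm{OPT}(z)=\min_Pz(P)$.

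**Drift.** A *trajectory* is a map $c(\cdot):[0,\infty)\to(0,\infty)^E$ with $|c_e(t)-c_e(t')|\le\rho_e|t-t'|$. The bounds $\rho_e>0$ are known. The trajectory is unknown and does not react to the planner.

**Readings.** At times $\Delta,2\Delta,\dots$ the planner may choose an edge $e$ and read $c_e(t)+\eta$. The noise $\eta\sim\mathcal N(0,\sigma_e^2)$ is fresh, and $\sigma_e>0$ is known. R3 uses bounded errors instead.

**Certificates.** At every real time $t$, the planner holds a real $\mathrm{LB}_t$ and a possibly infinite $\mathrm{UB}_t$. They are computed from its readings so far and its private randomness. Fix $0<\alpha\le1/5$ and write $\Lambda=\log(1/\alpha)$.

- The planner is *sound* if $\mathbb P(\mathrm{LB}_t\le\mathrm{OPT}(c(t))\le\mathrm{UB}_t)\ge1-\alpha$ for every trajectory and every $t$.
- It *sustains* $\varepsilon$ on a class of trajectories if, for some $t_0$, we have $\mathbb P(\mathrm{UB}_t-\mathrm{LB}_t\le\varepsilon)\ge1-\alpha$ for all $t\ge t_0$ and all trajectories in the class.

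Soundness is always required on all trajectories. Our planners also return a route whose cost is at most $\mathrm{UB}_t$ on the same event. Our lower bounds hold even if no route is returned.

## 3 The Planners

**Random audit.** After an initial survey, the planner fixes a lower mark on each edge and upper marks along one route. Sequential tests of these marks arrive at Poisson times and wait in a queue. A test ends quickly if its mark holds with some margin, and is unlikely to end while its mark is violated. The certificate is issued when most of a few independent queues are empty. A large violation must have existed for a long time, so a test has probably met it.

**Periodic schedule.** Each edge is read at a frequency derived from an extremal distribution over routes, and recent readings are averaged. The schedule does not depend on the optimistic path.

**Multilevel tracker.** All edges are read slowly, and nested random subsets are read faster. Each subset estimates the staleness error of the level before it. The corrected errors are nearly centred, so they partly cancel along a route.

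## 4 Theory

This section summarizes the results. Appendix A contains the formal statements and their proofs.

An edge needs time $\theta/\rho_e$ to move by $\theta$. At unit reading rate, the evidence left by that move is measured by
$$\psi_e(\theta)=\frac{\theta}{\rho_e}\min\Big\{1,\frac{\theta^2}{\sigma_e^2}\Big\}.$$
For reading rates $f\in(0,\infty)^E$, define
$$K_f(c)=\Big\{z\ge0:\sum_ef_e\psi_e(|z_e-c_e|)\le1\Big\},\qquad
\Gamma(c,R)=\inf_{\sum_ef_e\le R}\Big[\max_{K_f(c)}\mathrm{OPT}-\min_{K_f(c)}\mathrm{OPT}\Big].$$
Call a trajectory *steady at* $c\in(0,\infty)^E$ if, at all times,
$$|c_e(t)-c_e|\le h_e:=\max\{\rho_e\Delta,(\sigma_e^2\rho_e\Delta)^{1/3}\}.$$

**R1 (steady costs, every graph).** Let $R^*=\inf\{R:\Gamma(c,R)<\varepsilon\}$. Sustaining a gap below $\varepsilon$ at $c$ requires $1/\Delta\ge R^*/200$, even for a planner designed for $c$. The random audit is not told $c$, and sustains $\varepsilon$ whenever $1/\Delta>C_0\Lambda R^*$. The constant $C_0$ is universal.

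For explicit formulas, let $\mathcal F$ be the convex hull of the indicator vectors of routes. For $a\in(0,\infty)^E$ and $0<p<1$, set
$$\Phi_p(a)=\max_{x\in\mathcal F}\Big(\sum_ea_e^{1-p}x_e^p\Big)^{1/(1-p)}.$$
Write $\Phi_p=\Phi_p(\rho)$, $\Phi_0=\sum_e\rho_e$ and $\Xi=\Phi_{2/3}\big((\sigma_e^2\rho_e)_e\big)$. On an acyclic graph, $\mathcal F$ is the polytope of unit flows.

**R2 (arbitrary motion).** On every acyclic graph, the best sustainable gap has order
$$\Delta\Phi_{1/2}+(\Xi\Delta\Lambda)^{1/3}\qquad\text{when }\alpha\le2^{-L-2}/N.$$
At fixed $\alpha$, it has order $\Delta\Phi_{1/3}+(\Xi\Delta)^{1/3}$ up to powers of $\log 2N$. The upper bounds hold on all directed graphs.

**R3 (bounded errors).** Suppose reading errors are at most $q_e$ and the certificate may never fail. On every acyclic graph, the best sustainable gap has order $\max_Pq(P)+\Delta\Phi_{1/2}$.

Table 1 evaluates these results on $k$ disjoint corridors of $L$ edges with equal parameters. There $\Phi_p=\rho kL^{1/(1-p)}$ and $\Xi=\sigma^2\rho kL^3$.

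| regime | drift term | noise term |
|---|---|---|
| T2′ [1], stable path, CERT's intervals | $\rho\Delta L(L-1)$ | $2Lq$ |
| steady, large tied costs, fixed $\alpha$ | $\rho\Delta kL$ | $L(\sigma^2\rho\Delta k)^{1/3}$ |
| arbitrary motion, fixed $\alpha$ | $\rho\Delta kL^{3/2}$ | $L(\sigma^2\rho\Delta k)^{1/3}$ |
| arbitrary motion, $\alpha\le2^{-L-2}/k$ | $\rho\Delta kL^2$ | $L(\sigma^2\rho\Delta k\Lambda)^{1/3}$ |
| arbitrary motion, bounded errors, $\alpha=0$ | $\rho\Delta kL^2$ | $Lq$ |

Table 1: Sustainable gaps. The last four rows are optimal over all planners up to constants, except that the third row of the table allows powers of $\log 2k$.

## 5 Related work

**Certificates under drift.** The problem and the idea of a threshold rate come from [1]. Evans and Kirkpatrick [2] find the query frequency needed to certify low congestion among entities of bounded speed. They first treat entities that could move but stay still, which is the analogue of our steady regime. Their queries are exact and their objective is geometric. Alpay and Sarioglu [3] certify ranks under stochastic drift.

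**Pure exploration.** The definition of $\Gamma$ adapts the change-of-measure programs of Chernoff [4] and Garivier and Kaufmann [5] to drift. For static combinatorial problems, Chen et al. [6] match such a program up to factors that include the logarithm of the number of feasible sets. They also explore first and then verify, and they give a randomized test of a known mean vector with polylogarithmic overhead. That test is the closest antecedent of our audit. R1 treats drift and has constant overhead. It measures the maintenance rate after a survey, so it does not conflict with their lower bound for identification. Katz-Samuels et al. [7] replace union bounds by Gaussian widths, and Maiti et al. [8] exhibit polynomial gains from adaptivity. Both work with static means.

**Scheduling and estimation.** Square-root allocations and power-of-two periods are classical [9, 10]. Our individual tests are Wald's [11]. The linear uncertainty set in Lemma A.5 is a budgeted set in the sense of robust optimization [12]. The tracker uses multilevel Monte Carlo with random truncation [13, 14], and is related to precision sampling [15]. Randomization also gives a square-root saving in distributed count tracking [16].

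## 6 Limitations and Conclusion

The noise floor and the quadratic drift term of T2′ are unavoidable for certificates that may never fail under bounded errors. Under independent Gaussian noise and a fixed failure probability, the floor disappears and the drift term can be polynomially smaller.

One case is not settled. For arbitrary motion at fixed confidence, our bounds differ by powers of $\log 2N$, which can be polynomial in $L$. Also, the lower bounds in R2 and R3 require acyclicity, whereas R1 does not. Appendix A.6 lists the remaining qualifications.

## A Full statements and proofs

### A.1 Preliminaries

We use Hoeffding's and Ville's inequalities and the chain rule for relative entropy. We also use the Pinsker and Bretagnolle–Huber inequalities [17]: for every event $\mathcal A$,
$$|\mathbb P(\mathcal A)-\mathbb Q(\mathcal A)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},\qquad \mathbb P(\mathcal A^c)+\mathbb Q(\mathcal A)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$

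The ratio $\psi_e(\theta)/\theta$ is nondecreasing and tends to $0$ as $\theta\to0$. For $\lambda\ge1$,
$$\psi_e(\lambda\theta)\le\lambda^3\psi_e(\theta),\qquad \psi_e(\theta+\theta')\le8\psi_e(\theta)+8\psi_e(\theta').\tag{1}$$
The inverse is $\psi_e^{-1}(y)=\max\{\rho_ey,(\sigma_e^2\rho_ey)^{1/3}\}$. In particular, $\psi_e(h_e)=\Delta$.

**Lemma A.1 (extremal weights).** *For $a>0$ and $0<p<1$, there are a random route $\mathbf P$, with marginals $x_e=\mathbb P(e\in\mathbf P)>0$, and weights $\omega_e>0$ such that*
$$a_e=\Phi_p(a)\,x_e\,\omega_e^{1/(1-p)},\qquad\sum_ex_e\omega_e=1.$$
*Every route has $\omega(P)\le1$, and $\omega(\mathbf P)=1$ almost surely.*

*Proof.* Let $x$ maximize $\sum_ea_e^{1-p}x_e^p$ over $\mathcal F$, with value $M$. Every edge lies on a route and $x^p$ has infinite slope at zero, so $x>0$. Put $\omega_e=(a_e/x_e)^{1-p}/M$, which gives both identities. The derivative at $x$ towards a route $P$ is nonpositive, which says $\omega(P)\le1$. Write $x$ as a mixture $\mathbf P$ of routes. Then $\mathbb E\,\omega(\mathbf P)=1$, so equality holds almost surely. □

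**Lemma A.2 (online Kraft allocation; standard).** *Requests for residue classes modulo powers of two can be granted disjointly, one at a time, as long as their total density is at most $1$.*

*Proof.* Keep the free set as a union of classes with distinct densities. For a request of density $\delta$, some free class has density at least $\delta$, because the smaller ones sum to less than $\delta$. Take the smallest such class, of density $\delta'$. If $\delta'>\delta$, split it into classes of densities $\delta,\delta,2\delta,\dots,\delta'/2$. Grant one class of density $\delta$. The free densities remain distinct. □

On an acyclic graph, *large tied costs* are $c_{(u,v)}=M(\mathrm{rank}(v)-\mathrm{rank}(u))$ for a topological ranking. All routes then have the same cost. We take $M$ large enough that every perturbation below stays positive.

### A.2 What a planner can detect

Fix a planner that sustains $\varepsilon$ from time $t_0>0$ on a base trajectory, which may be random. Draw $t$ uniformly from $[t_0,3t_0]$, independently of everything else.

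A given reading lies in $(t-\tau,t]$ with probability at most $\tau/(2t_0)$, and at most $3t_0/\Delta$ readings are relevant. Hence there is $f>0$ with
$$\sum_ef_e=2/\Delta,\qquad\mathbb E\,\#\{\text{readings of }e\text{ in }(t-\tau,t]\}\le f_e\tau\quad\text{for all }e,\tau.\tag{2}$$

Suppose the base trajectory is the constant $c$. For $z>0$, put $\theta_e=|z_e-c_e|$. The *ramp to $z$* is the trajectory
$$c_e(t')=c_e+\operatorname{sign}(z_e-c_e)\,(\theta_e-\rho_e|t-t'|)_+.$$
Call $(t-\theta_e/\rho_e,t]$ the *window* of $e$. Let $\mathbb P_z$ be the joint law of $t$, the private randomness and the readings up to $t$, under this ramp. Soundness holds for each value of $t$, so it holds under $\mathbb P_z$.

**Lemma A.3 (undetectable ramps).** *We have $\mathrm{KL}(\mathbb P_c\|\mathbb P_z)\le\sum_ef_e\theta_e^3/(2\sigma_e^2\rho_e)$. If $\sum_ef_e\psi_e(\theta_e)\le1/100$, then $\mathbb P_z(\mathcal A)\ge\mathbb P_c(\mathcal A)-0.06$ for every event $\mathcal A$.*

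*Proof.* A reading of $e$ contributes at most $\theta_e^2/(2\sigma_e^2)$ to the divergence inside its window, and nothing outside it. The chain rule and (2) give the first claim.

For the second, obtain $z'$ from $z$ by resetting $z'_e=c_e$ wherever $\theta_e\ge\sigma_e$. Let $\mathcal G$ be the event that none of these edges is read in its window. By (2), $\mathbb P_c(\mathcal G^c)\le0.01$. The laws $\mathbb P_z$ and $\mathbb P_{z'}$ agree on $\mathcal G$, and $\mathrm{KL}(\mathbb P_c\|\mathbb P_{z'})\le1/200$. By Pinsker's inequality,
$$\mathbb P_z(\mathcal A)\ge\mathbb P_{z'}(\mathcal A\cap\mathcal G)\ge\mathbb P_c(\mathcal A)-0.01-0.05.\qquad\square$$

### A.3 The threshold on every graph (R1)

**Theorem A.1 (R1).** *There is a universal constant $C_0$ such that the following hold on every directed graph.*

*(a) If a sound planner sustains $\varepsilon$ on the constant trajectory $c$, then $\varepsilon\ge\Gamma(c,200/\Delta)$.*

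*(b) There is a sound planner, depending only on $(G,\rho,\sigma,\Delta,\alpha,\varepsilon)$, with this property: for every $c$ with $\Gamma\big(c,1/(C_0\Lambda\Delta)\big)<\varepsilon$, it sustains $\varepsilon$ on the trajectories steady at $c$.*

*Proof of (a).* Let $A$ be a median of $\mathrm{LB}_t$ under $\mathbb P_c$. The events $\{\mathrm{LB}_t\ge A\}$ and $\{\mathrm{UB}_t\le A+\varepsilon\}$ each have probability at least $1/2-\alpha\ge0.3$.

Take a positive $z\in K_{100f}(c)$, with $f$ from (2). By Lemma A.3, each event has $\mathbb P_z$-probability at least $0.24>\alpha$. Soundness therefore forces $A\le\mathrm{OPT}(z)\le A+\varepsilon$. Positive vectors are dense in $K_{100f}(c)$, so this holds on the whole set. □

Part (b) needs two lemmas. An *item* $i$ consists of an edge $e_i$, a function $X_i(z)=\pm(z_{e_i}-\text{mark}_i)$, a margin $d_i>0$ and a slope $\nu_i>0$. The *price* of a finite family of items is
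$$\Omega=\sum_i\frac{\nu_id_i}{\psi_{e_i}(d_i)}.$$

**Lemma A.4 (queue audit).** *Let $0<\beta<1$ and $m=\lceil4\log(1/\beta)\rceil$, and suppose $1080\,m\Delta\Omega\le1$. Put $t_1=\max_i1/(\nu_i\rho_{e_i})$. There is a sensing policy with a pass/fail flag such that:*

*(i) on every trajectory, if $\sum_i\nu_iX_i(c(t))_+>1$, it passes at $t$ with probability at most $\beta$;*

*(ii) if $X_i(c(t'))\le-d_i$ for all $i$ and $t'$, it passes at each $t\ge t_1$ with probability at least $1-\beta$.*

*Proof.* Run $m$ independent copies, each using every $m$-th round. In one copy, tests of item $i$ arrive as a Poisson process of rate $3\nu_i\rho_{e_i}$ and are served in order of arrival.

Drop the index $i$. A test repeatedly reads its edge and adds $-X(Y)-d/2$ to a running sum, where $X(Y)$ is $X$ evaluated at the reading. It ends when the sum reaches $3\sigma^2/d$. The flag passes if $t\ge t_1$ and more than half the copies have no unfinished test.

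By Hoeffding's inequality, it suffices to show that each copy errs with probability at most $1/8$. We may give each test its own independent noise sequence.

(i) Let $t\ge t_1$ and $y_i=\min\{X_i(c(t))_+,1/\nu_i\}$, so that $\sum_i\nu_iy_i\ge1$. By the drift bound, $X_i(c(\cdot))\ge0$ on $(t-y_i/\rho_{e_i},t]$. The number of tests that arrive in the interval of their own item is Poisson with mean at least $3$. So one exists, except with probability at most $e^{-3}$.

Consider the first such test. Up to time $t$, its increments are at most $\eta-d/2$, with $\eta$ the signed noise. Since $\mathbb E\exp\big((d/\sigma^2)(\eta-d/2)\big)\le1$, Ville's inequality shows that it ends by $t$ with probability at most $e^{-3}$. The copy is thus idle with probability at most $2e^{-3}<1/8$.

(ii) Now the increments are at least $\eta+d/2$. Let $n^*$ be the number of steps this smaller walk needs to reach $3\sigma^2/d$. For $n\ge12\sigma^2/d^2$, we have $\mathbb P(n^*>n)\le\exp(-nd^2/(32\sigma^2))$. Hence
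$$\mathbb E\,n^*\le1+44\sigma^2/d^2\le\frac{45\,d}{\rho\,\psi(d)}.$$
Once a test reaches the head of the queue, it ends within time $m\Delta n^*$. So the copy is dominated by an M/G/1 queue of load at most $135\,m\Delta\Omega\le1/8$. A stationary M/G/1 queue is busy with probability equal to its load [18], and it dominates the same queue started empty. □

An item works at a single accuracy. Different routes through an edge may call for different accuracies, and paying for all of them would lose a logarithm. The next lemma shows that one accuracy per edge is enough.

**Lemma A.5 (one test per edge).** *Let $c\ge0$ and $f>0$, and suppose $\mathrm{OPT}\ge A$ on $K_f(c)$. For the edges with $c_e>0$, there are $w_e\in(0,c_e]$ such that, with $\nu_e=480f_e\psi_e(w_e)/w_e$, every $z\ge0$ satisfies*
$$\sum_{e:\,c_e>0}\nu_e\,(c_e-w_e/60-z_e)_+\le1\quad\Longrightarrow\quad\mathrm{OPT}(z)\ge A.\tag{3}$$

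*Proof.* Write $J_e=f_e\psi_e$. A *reduction* is a vector $0\le\theta\le c$, and its *budget* is $\sum_eJ_e(\theta_e)$.

*Step 1: averaged distances.* Let $a_\beta(v)$ be the least distance from $s$ to $v$ under $c-\theta$, over reductions of budget at most $\beta$. Define $b_\beta(v)$ in the same way for distances from $v$ to $g$. Both are nonincreasing in $\beta$. Set
$$a(v)=8\int_{1/8}^{1/4}a_\beta(v)\,d\beta,\qquad b(v)=8\int_{1/8}^{1/4}b_\beta(v)\,d\beta.$$
For a path $\Pi$ from $u$ to $v$, possibly empty, and a reduction $\theta$ of budget at most $1/2$,
$$a(u)+(c-\theta)(\Pi)+b(v)\ \ge\ a_{1/4}(u)+(c-\theta)(\Pi)+b_{1/4}(v)\ \ge\ A.\tag{4}$$
To see the last inequality, take the coordinatewise maximum of the three reductions involved. It has budget at most $1$. The concatenated walk contains a route, and all reduced costs are nonnegative.

For $e=(u,v)$ with $c_e>0$, define
$$S_e=a(u)+c_e+b(v)-A,\qquad w_e=\max\{\theta\in[0,c_e]:J_e(\theta)\le\theta/(16S_e)\}.$$
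Applying (4) to a small reduction of $e$ gives $S_e>0$. Since $J_e(\theta)/\theta\to0$, also $w_e>0$. If $w_e<c_e$, continuity gives $\nu_e=30/S_e$.

*Step 2: variation along a route.* Fix a route $P$ with vertices $v_0,\dots,v_n$ and edges $e_1,\dots,e_n$. Fix $Z\subseteq P$ with $\sum_{e\in Z}J_e(c_e)\le1/8$. Let $c^\circ$ be $c$ with the edges of $Z$ set to zero, and put
$$F=\{e\in P\setminus Z:c_e>0\},\qquad T=c^\circ(P)-A\ge0.$$
Steps 2 and 3 prove that
$$S_e\le T\quad(e\in F),\qquad w(F)\le26\,T.\tag{5}$$

Let $p_i$ be the $c^\circ$-cost of the first $i$ edges, and set
$$\xi_i=p_i-a(v_i),\qquad\zeta_i=p_n-p_i-b(v_i).$$
Zeroing $Z$ has budget at most $1/8$, so $\xi_i,\zeta_i\ge0$. By (4) with an empty path, $\xi_i+\zeta_i\le T$. For $e_i\in F$ we have $S_{e_i}=T-\xi_{i-1}-\zeta_i$, which gives the first part of (5).

If $e_i\notin Z$, then $a(v_i)\le a(v_{i-1})+c_{e_i}$, so $\xi_i\ge\xi_{i-1}$.

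If $e_i\in Z$, put $j=J_{e_i}(c_{e_i})$. Then $a_{\beta+j}(v_i)\le a_\beta(v_{i-1})$. Integrating over $\beta\in[1/8,1/4-j]$ gives
$$a(v_i)-a(v_{i-1})\le8j\,\big[a_{1/8}(v_i)-a_{1/4}(v_{i-1})\big]\le8jT.$$
For the last step, $a_{1/8}(v_i)\le p_i=p_{i-1}$. Also $a_{1/4}(v_{i-1})\ge p_{i-1}-T$, by (4) applied to the rest of $P$.

Thus the decreases of $\xi$ sum to at most $T$. Since $\xi$ stays in $[0,T]$, its total variation is at most $3T$. Reversing the graph gives the same bound for $\zeta$. So the sequence $\pi_i=(\xi_{i-1},\zeta_i)$ has $\ell_1$-length at most $6T$.

*Step 3: blocks.* Split $F$, in route order, into blocks. A block led by $e_i$ continues until just before the first later $e_k\in F$ with $\|\pi_k-\pi_i\|_1>S_{e_i}/2$. That edge leads the next block. Every block but the last uses more than $S_{e_i}/2$ of the length of $\pi$, so
$$\sum_{\text{leaders }e_i}S_{e_i}\le12T+T.$$

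Consider a block with leader $e_i$ and last edge $e_k$, and write $S=S_{e_i}$. All its edges have $S_e\ge S/2$. For the subpath $\Pi$ from $v_{i-1}$ to $v_k$,
$$a(v_{i-1})+c^\circ(\Pi)+b(v_k)-A=T-\xi_{i-1}-\zeta_k\le3S/2.$$
Suppose the $w$-weight of the block exceeds $2S$. Choose $0\le\theta_e\le w_e$ on the block with total $2S$. Since $J_e(\theta)/\theta$ is nondecreasing, $J_e(\theta_e)\le\theta_e/(8S)$. Together with zeroing $Z$, this reduction has budget at most $1/4+1/8$. Then (4) gives $2S\le3S/2$, a contradiction. Each block therefore has weight at most $2S$, and (5) follows.

*Step 4: conclusion.* Let $z$ satisfy the left side of (3), put $\theta=(c-z)_+$, and fix a route $P$. Take
$$Z=\{e\in P:w_e=c_e>0,\ \theta_e>w_e/30\}.$$
Each $e\in Z$ contributes at least $8J_e(c_e)$ to the sum in (3). So $Z$ is admissible in Step 2.

Every $e\in F$ satisfies
$$\theta_e\le\frac{w_e}{30}+\frac T{30}\,\nu_e\,(\theta_e-w_e/60)_+.$$
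If $w_e=c_e$, this follows from $e\notin Z$. Otherwise it follows from $\nu_e=30/S_e$ and $S_e\le T$. Summing and using (5) gives $\theta(F)\le27T/30$. Hence
$$z(P)\ge c(F)-\theta(F)\ge(A+T)-T=A.\qquad\square$$

*Proof of Theorem A.1(b).* Put $R=1/(C_0\Lambda\Delta)$.

*Survey.* Average enough readings of each edge that, with probability at least $1-\alpha/2$, every averaged noise is at most $h_e/2$ in absolute value. Round each average to the nearest multiple $\hat c_e$ of $h_e$. Set $\underline c=(\hat c-3h)_+$ and $\overline c=(\hat c+3h)_+$.

Choose $f>0$ with $\sum_ef_e\le16R$ such that
$$A=\min_{K_f(\underline c)}\mathrm{OPT},\qquad B=\max_{K_f(\overline c)}\mathrm{OPT}$$
satisfy $B-A\le\varepsilon$. If there is no such $f$, always output $[0,\infty]$.

*Lower items.* Apply Lemma A.5 at $\underline c$. For each edge with $\underline c_e>0$, use $X(z)=\underline c_e-w_e/60-z_e$, margin $w_e/60$ and slope $\nu_e$. By (1), this item has price at most $8\cdot60^3f_e$.

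*Upper items.* Let $\theta_e=\psi_e^{-1}(1/(16R))$. Then $\overline c+\theta\in K_f(\overline c)$, so some route $P$ has $(\overline c+\theta)(P)\le B$. For $e\in P$, use $X(z)=z_e-\overline c_e-\theta_e/2$, margin $\theta_e/2$ and slope $2/\theta(P)$. By (1), these items have total price at most $128R$.

The price of all items is at most a universal multiple of $R$. For large $C_0$, Lemma A.4 therefore applies with $\beta=\alpha/2$, starting at the end of the survey. Output $[A,B]$ and $P$ when the audit passes, and $[0,\infty]$ at all other times.

*Soundness.* Suppose $\sum_i\nu_iX_i(z)_+\le1$. Lemma A.5 gives $\mathrm{OPT}(z)\ge A$. The upper items give $z(P)\le\overline c(P)+\theta(P)/2+\theta(P)/2\le B$. By Lemma A.4(i), a false certificate is issued with probability at most $\alpha/2$, whatever the survey returned.

*Sustainability.* Suppose the trajectory is steady at $c$, with $\Gamma(c,R)<\varepsilon$, and the survey succeeds. Then $|\hat c-c|\le2h$. So $\underline c\le c(t)\le\overline c$ at all times, and both $\underline c$ and $\overline c$ lie within $5h$ of $c$.

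Let $f^0$ witness $\Gamma(c,R)<\varepsilon$. By (1), any $z$ in $K_{16f^0}(\underline c)$ or $K_{16f^0}(\overline c)$ satisfies
$$\sum_ef_e^0\psi_e(|z_e-c_e|)\le\tfrac8{16}+8\cdot125\,R\Delta\le1$$
once $C_0\ge2000$. So $16f^0$ is an admissible choice, and the planner finds some $f$.

All items hold with their margins, so Lemma A.4(ii) applies. A successful survey has finitely many possible outcomes $\hat c$, which bounds $t_1$. The survey and the audit together fail with probability at most $\alpha$. □

**Corollary A.1 (explicit form).** *On every graph and at every $c$,*
$$\Gamma(c,R)\le4\Phi_0/R+2(2\Xi/R)^{1/3}.$$
*On an acyclic graph with large tied costs, $\Gamma(c,R)\ge\max\{\Phi_0/R,(\Xi/R)^{1/3}\}$.*

*Proof.* Lemma A.1 gives $\sigma_e^2\rho_e=\Xi x_e\omega_e^3$. Take $f_e=\frac R2(\rho_e/\Phi_0+x_e\omega_e)$. For $z\in K_f(c)$, put $y_e=f_e\psi_e(|z_e-c_e|)$, so that $\sum_ey_e\le1$. The formula for $\psi_e^{-1}$ gives
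$$|z_e-c_e|\le2\Phi_0y_e/R+(2\Xi/R)^{1/3}y_e^{1/3}\omega_e^{2/3}.$$
Summing along a route and applying Hölder's inequality proves the upper bound.

For the lower bound, fix any $f$ with $\sum_ef_e\le R$. Some edge has $f_e\le R\rho_e/\Phi_0$. Lowering it by $\Phi_0/R$ stays in $K_f(c)$ and lowers $\mathrm{OPT}$ by that amount.

Alternatively, lower each $e\in\mathbf P$ by $(\Xi/R)^{1/3}\omega_e$. The expected budget is at most $\sum_ex_ef_e/(Rx_e)\le1$. So some realization stays in $K_f(c)$, and it lowers $\mathrm{OPT}$ by $(\Xi/R)^{1/3}$. □

### A.4 Arbitrary motion (R2)

Let $\varepsilon^*$ be the infimum of the gaps that sound planners sustain on the class of all trajectories. Put $H=\log(2N/\alpha)$. Below, $C$ denotes a universal constant.

**Theorem A.2 (R2: achievability).** *On every directed graph,*
$$\varepsilon^*\le C\big[\Delta\min\{\Phi_{1/2},\,H\Phi_{1/3}\}+(\Xi\Delta H)^{1/3}\big].$$

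*Proof.* It suffices to estimate all route costs within a known radius, simultaneously with probability $1-\alpha$. The planner returns the route with the least estimate, and the interval of that radius around this estimate. It outputs $[0,\infty]$ until enough readings exist. Throughout, Lemma A.1 supplies $\sigma_e^2\rho_e=\Xi x'_e\omega_e'^{\,3}$.

*Periodic schedule.* Write $\rho_e=\Phi_{1/2}x_e\omega_e^2$ and $\pi_e=(x_e\omega_e+x'_e\omega'_e)/2$. By Lemma A.2, we can read $e$ every $p_e$ rounds, where $p_e\in[1/\pi_e,2/\pi_e)$ is a power of two.

Put $r=(\Xi\Delta H)^{1/3}$, and average the last $n_e=\lceil r\omega'_e/(\rho_ep_e\Delta)\rceil$ readings of $e$. The drift error and the noise variance are bounded by
$$\rho_en_ep_e\Delta\le r\omega'_e+4\Delta\Phi_{1/2}\omega_e,\qquad\sigma_e^2/n_e\le4r^2\omega'_e/H.$$
So the error on a route exceeds $4r+4\Delta\Phi_{1/2}$ with probability at most $2e^{-H}=\alpha/N$. A union bound proves the bound with $\Phi_{1/2}$.

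*Multilevel tracker.* Now write $\rho_e=\Phi_{1/3}x_e\omega_e^{3/2}$. Run $m=\lceil8H\rceil$ independent copies, each using every $m$-th round. Put
$$r=C\big[m\Delta\Phi_{1/3}+(m\Delta\Xi)^{1/3}\big],\quad y_e=\tfrac12(\omega_e+\omega'_e),\quad u_e=r\sqrt{y_e},\quad b_e=ry_e.$$
Then $b_e\le u_e$, and every route has $\sum_Pu_e^2\le r^2$ and $b(P)\le r$.

Fix a copy and an edge, and drop the index $e$. Let $\ell\ge0$ be the least integer with $2^{-\ell}u\le b$, so that $2^\ell\le2u/b$. For $0\le j\le\ell$, define
$$\tau_j=2^{-j}u/\rho,\qquad n_j=\big\lceil(\sigma^2/u^2)\,3^j(3/2)^{\ell-j}\big\rceil.$$
Level $0$ is active. If level $j$ is active, an independent coin activates level $j+1$ with probability $1/3$. Let $I_j$ indicate that level $j$ is active.

Each active level requests its own class of the copy's rounds. Its period is the largest power of two that spaces readings at most $\tau_j/n_j$ apart. The density of this class is below the *demand* $2m\Delta n_j/\tau_j$. Grant the requests of all edges in order of increasing level, by Lemma A.2, while the total demand is at most $1$.

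For one edge,
$$\sum_j3^{-j}\,\frac{n_j}{\tau_j}\le\frac{3\rho}u+\frac{8\sigma^2\rho}{u^2b}.$$
Summing over edges, the expected total demand is at most $2m\Delta(3\sqrt2\,\Phi_{1/3}/r+32\,\Xi/r^3)$. This is at most $1/8$ for large $C$. So all requests are granted with probability at least $7/8$. Otherwise the copy reports zero.

Let $M_j$ be the mean of the last $n_j$ readings at level $j$. The copy estimates the edge cost by
$$\hat c=M_0+\sum_{j=1}^{\ell}3^jI_j(M_j-M_{j-1}).$$
Put $D_j=M_j-c(t)$. For the analysis, set $D_j=0$ at any level that has no class. When all requests are granted,
$$\hat c-c(t)=\sum_{j<\ell}D_j\,(3^jI_j-3^{j+1}I_{j+1})+3^\ell I_\ell D_\ell.\tag{6}$$

The schedule at level $j$ does not depend on the coins for higher levels. Hence the summands with $j<\ell$ are centred and mutually orthogonal, across levels and edges. For one edge, their second moments sum to at most
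$$\sum_j2\cdot3^j\big(4^{-j}u^2+\sigma^2/n_j\big)\le14u^2.$$
In the last term of (6), the drift part has expected absolute value at most $b$. The noise part is centred, has variance at most $u^2$, and is uncorrelated across edges.

Summed over a route, the right side of (6) thus has expected absolute value at most $(\sqrt{14}+2)r<6r$. By Markov's inequality, one copy estimates that route within $48r$ with probability at least $3/4$. The median over the copies fails with probability at most $e^{-m/8}\le\alpha/N$. A union bound finishes the proof. □

**Theorem A.3 (R2: impossibility).** *On every acyclic graph:*

*(a) $\varepsilon^*\ge(\Xi\Delta\Lambda)^{1/3}/C$;*

*(b) $\varepsilon^*\ge\Delta\Phi_{1/3}/\big(C\sqrt{\log2N}\big)$;*

*(c) if $\alpha\le2^{-L-2}$, then $\varepsilon^*\ge\Delta\Phi_{1/2}/32$.*

*Proof.* Let a sound planner sustain $\varepsilon$ on all trajectories. Let $c$ be large tied costs, with common route cost $c_0$. In (a) and (c), the base trajectory is the constant $c$. There the event $\mathcal A=\{\mathrm{LB}_t\ge c_0-\varepsilon\}$ has probability at least $1-2\alpha$.

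(a) For $\alpha\ge1/36$, use Theorem A.1(a) and Corollary A.1. Otherwise write $\sigma_e^2\rho_e=\Xi x_e\omega_e^3$ and put $r=(\Xi\Delta\Lambda/2)^{1/3}$. Obtain $z$ by lowering each $e\in\mathbf P$ by $r\omega_e$.

By Lemma A.3, the divergence averages at most $\Lambda/2$ over $\mathbf P$. Fix a route for which it is at most $\Lambda/2$. If $\varepsilon<r$, soundness gives $\mathbb P_z(\mathcal A)\le\alpha$. The Bretagnolle–Huber inequality then gives $3\alpha\ge\sqrt\alpha/2$, contradicting $\alpha<1/36$.

(b) Write $\rho_e=\Phi_{1/3}x_e\omega_e^{3/2}$, and put $\kappa=\sqrt{2\log(20N)}$ and $\lambda=12\kappa$. Call $e$ *small* if $\lambda\sqrt{\omega_e}\le1/2$.

Suppose the other edges carry at least half of $\sum_ex_e\omega_e$. Then $\Phi_0\ge\Phi_{1/3}/(4\lambda)$. Theorem A.1(a) and Corollary A.1 give $\varepsilon\ge\Delta\Phi_0/200$, which suffices.

Otherwise the small edges of $\mathbf P$ have expected $\omega$-weight at least $1/2$. That weight is at most $1$, so it is at least $1/4$ with probability at least $1/3$. Call such routes *good*. Set
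$$r=\frac{\Delta\Phi_{1/3}}{10^4\lambda^2},\qquad w_e=r\sqrt{\omega_e},\qquad\tau_e=2w_e/\rho_e.$$
The base trajectory takes the values $c_e\pm w_e$ at multiples of $\tau_e$, with independent fair signs, and is linear in between. Let $t$ and $f$ be as in (2).

By Hoeffding's inequality and a union bound, $\mathrm{OPT}(c(t))\ge c_0-\kappa r$ with probability at least $0.95$. So the event $\mathcal B=\{\mathrm{LB}_t\ge c_0-\kappa r-\varepsilon\}$ has probability at least $0.95-2\alpha\ge0.55$.

For a route $P$, define an alternative law as follows. On each small $e\in P$, give the two signs that enclose $t$ the mean $-\lambda\sqrt{\omega_e}$. Each such sign has divergence $-\frac12\log(1-\lambda^2\omega_e)\le\lambda^2\omega_e$. The two signs need only be drawn when $e$ is first read in $(t-2\tau_e,t]$. By the chain rule and (2), the divergence between the laws of the planner's data is at most
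$$\sum_{e\in P}2\tau_ef_e\cdot2\lambda^2\omega_e=\frac{8r\lambda^2}{\Phi_{1/3}}\sum_{e\in P}\frac{f_e}{x_e}.$$
Its mean over $\mathbf P$ is $16\cdot10^{-4}$. So some good route has divergence at most $48\cdot10^{-4}$.

Under the alternative for that route, Pinsker's inequality gives $\mathbb P(\mathcal B)\ge0.5$. The route has mean cost at most $c_0-\lambda r/4=c_0-3\kappa r$. By Hoeffding's inequality, its cost is at most $c_0-2\kappa r$ with probability at least $0.95$. If $\varepsilon<\kappa r$, the certificate fails with probability at least $0.45>\alpha$. Hence $\varepsilon\ge\kappa r$, as required.

(c) Write $\rho_e=\Phi_{1/2}x_e\omega_e^2$, and put $r=\Delta\Phi_{1/2}/16$ and $\theta_e=r\omega_e$. Call $e$ *hit* if it is read in $(t-\theta_e/\rho_e,t]$. By (2), the expected $\theta$-weight of the hit edges of $\mathbf P$ is at most
$$\sum_ex_ef_e\theta_e^2/\rho_e=r/8.$$
Fix a realization $P$ with this property. It has $\theta(P)=r$. With probability at least $3/4-2\alpha\ge1/2$, the event $\mathcal A$ holds and the unhit edges of $P$ have weight at least $r/2$.

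The route has at most $2^L$ subsets. So there is a fixed $U\subseteq P$ with $\theta(U)\ge r/2$ for which the event "$\mathcal A$ holds and no edge of $U$ is hit" has probability at least $2^{-L-1}>\alpha$. This event has the same probability under the ramp that lowers each $e\in U$ by $\theta_e$. Soundness forces $\varepsilon\ge r/2$. □

If $\alpha\le2^{-L-2}/N$, then $H\le2\Lambda$, so Theorems A.2 and A.3 match up to universal constants. At fixed $\alpha$, they match up to a factor $O(\log^{3/2}2N)$. This proves R2.

### A.5 Bounded errors (R3)

Now let each reading of $e$ have an arbitrary error of size at most $q_e$, and take $\alpha=0$. Put $Q=\max_Pq(P)$.

**Theorem A.4 (R3).** *On every directed graph, a fixed periodic schedule sustains $2Q+4\Delta\Phi_{1/2}$ on all trajectories, using edge intervals of the form in [1]. On every acyclic graph, no sound planner sustains less than $\max\{Q,\Delta\Phi_{1/2}/32\}$ on all trajectories.*

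*Proof.* Write $\rho_e=\Phi_{1/2}x_e\omega_e^2$. By Lemma A.2, we can read $e$ with a power-of-two period in $[1/(x_e\omega_e),2/(x_e\omega_e))$. Give $e$ the interval
$$\text{latest reading}\ \pm\ (q_e+\rho_e\cdot\text{age}),$$
clipped below at zero. It contains the true cost and has width at most $2q_e+4\Delta\Phi_{1/2}\omega_e$. Let LB and UB be the lower and upper costs of a route that minimizes the sum of lower endpoints. This certificate is sound, and its gap is at most $2Q+4\Delta\Phi_{1/2}$.

For the lower bound, take large tied costs $c$. The constant trajectory $c$ with exact readings and the constant trajectory $c-q$ with errors $+q$ produce the same data. Their optimal costs differ by $Q$. Finally, the proof of Theorem A.3(c) makes no use of the noise, so it applies to exact readings with $\alpha=0$. □

### A.6 Accounting of assumptions and gaps

1. **Noise.** We take the noise scales as known, as T2′ takes $q$ as given. We do not address conformal calibration. The upper bounds in R1 and R2 need only centred $\sigma_e$-sub-Gaussian noise that is independent across readings and identically distributed on each edge.
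2. **Drift.** The audit and the multilevel tracker rely on costs that do not react to the planner's random choices. The schedule of R3 does not.
3. **Time.** Guarantees with $\alpha>0$ hold at each time separately, including times between rounds. A certificate issued once per round extends to the following interval by widening each side by $\Delta\max_P\rho(P)$.
4. **Steadiness.** The audit is sound on every trajectory, but its gap is guaranteed only on steady ones. The survey is a one-time cost and is not counted in the rate.
5. **Computation.** The results measure sensing. The constants are large and not optimized. We do not claim polynomial running time for choosing the audit's items or for minimizing the tracker's route medians.
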